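# A Short Proof of the Stability Band for Wide Neural Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier with one hidden layer has many infinite-width limits, depending on how its initialization scale and learning rate vary with width. Golikov showed that dynamically stable training confines the two scaling exponents to the band $-1/2\le q_\sigma+\tilde q\le 0$, and that this band yields 13 limit models. We give a short proof of the band theorem. One edge follows from the mean value theorem. The other follows from the Cauchy–Schwarz inequality, applied to the tangent kernels at two consecutive steps. We then obtain all 13 limit models from one formula.

## 1 Introduction

The constant-kernel limit [3] and the mean-field limit [4, 5] describe the same wide network under different scalings of its hyperparameters. Golikov [1], continuing [2], placed both in a plane of power-law scalings. The main theorem of [1], its Proposition 1, says that only a band of this plane can support stable training, even if logits are allowed to vanish or diverge.

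The original proof assigns growth exponents to weights, logits, loss derivatives and increments. It establishes six rules for these exponents, using an infinite Taylor expansion and small learning rates, and propagates them through training. Most of this information is not needed. Our contributions are:

1. We prove the band theorem from three elementary lemmas (Appendix B.1). The proof uses no series expansion and no limit dynamics. It works for any fixed learning rates, and also for ordinary SGD, in which both layers see the same sample.
2. We derive the lines that divide the band, and the 13 limit models, from a uniform law of large numbers. Constant and evolving kernels are treated together (Appendices B.2 and C).
3. We check that the relevant limits are non-zero, which [1] takes for granted, and we correct two details of the classification.

The proof of the main theorem does not depend on items 2 and 3.

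## 2 Training a shallow classifier with SGD

The network has $d$ neurons $\theta_r=(a_r,w_r)\in\mathbb R\times\mathbb R^n$, initialized as independent standard Gaussian vectors. Its logit after $k$ steps is
$$f^{(k)}(x)=\sigma\sum_{r=1}^d\psi(\theta_r^{(k)},x),\qquad \psi(\theta,x)=a\,\phi(w\cdot x).$$
These are the rescaled weights of [1]. The activation $\phi$ is real analytic and asymptotically linear, in the sense recorded in Appendix A. A sample $z=(x,y)\sim\mathcal D$ has a label $y=\pm1$, and its input $x$ has a density.

The output scale is $\sigma=\sigma^*d^{q_\sigma}$, and the learning rates are $\eta_a d^{\tilde q}$ and $\eta_w d^{\tilde q}$. The reference width of [1] is absorbed into the positive constants $\sigma^*,\eta_a,\eta_w$. Put $s=q_\sigma+\tilde q$ and
$$\epsilon=\sigma^*d^{s},\qquad \tau=\sigma\sqrt d,\qquad \lambda=\sigma d\,\epsilon,\qquad \rho=\tau/\lambda=d^{-s-1/2}/\sigma^*.$$
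Thus $\epsilon$ is the scale of a weight update, $\tau$ that of the initial logits, and $\lambda$ that of the initial kernels.

Step $k$ draws independent samples $z_a^{(k)},z_w^{(k)}\sim\mathcal D$ and updates each neuron by
$$
\begin{aligned}
a^{(k+1)}&=a^{(k)}-\epsilon\eta_a\, g_a^{(k)}\,\phi(w^{(k)}\cdot x_a^{(k)}),\\
w^{(k+1)}&=w^{(k)}-\epsilon\eta_w\, g_w^{(k)}\,a^{(k)}\phi'(w^{(k)}\cdot x_w^{(k)})\,x_w^{(k)}.
\end{aligned}\tag{1}
$$
Here $g_{a/w}^{(k)}=\chi\big(y_{a/w}^{(k)},f^{(k)}(x_{a/w}^{(k)})\big)$, where $\chi(y,t)=-y/(1+e^{yt})$ is the derivative of the cross-entropy loss. The subscript $a/w$ stands for either layer.

For arrays indexed by neurons, write $\langle u,u'\rangle=\frac1d\sum_r u_r\cdot u'_r$ and $\|u\|^2=\langle u,u\rangle$. Define
$$u(x)=\big(\phi(w_r\cdot x)\big)_r,\qquad v(x)=\big(a_r\phi'(w_r\cdot x)\,x\big)_r.$$
At each step, the tangent kernels of [1] are
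$$K_a(x,x')=\lambda\langle u(x),u(x')\rangle,\qquad K_w(x,x')=\lambda\langle v(x),v(x')\rangle.\tag{2}$$
The linearized contribution of a layer to the logit increment is $-g_{a/w}^{(k)}K_{a/w}^{(k)}(x,x_{a/w}^{(k)})$.

**Condition 1 (dynamical stability; informal version of Condition 2 in Appendix A).** Mistakes remain possible throughout training. From some step $b$ onward, when both samples are misclassified, the contribution of each layer has the same order in $d$ as $f^{(b)}$.

The main theorem is proved in Appendix B.1.

**Proposition 1.** *Dynamical stability implies $q_\sigma+\tilde q\in[-1/2,0]$.*

The idea is as follows. If $s<-1/2$, the initial logits dominate every update. Suppose instead that $s>0$. The kernel $K_a$ measures the squared size of the hidden weights, while $\epsilon^2K_w$ is controlled by the squared size of their update. Since $K_a$ keeps its order from one step to the next, the update is at most of the order of the weights. Hence $K_w$ is smaller than $K_a$ by a factor $\epsilon^2\to\infty$. But stability gives the two kernels the same order.

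Four lines divide the band. The next statement, proved in Appendix B.2, identifies them. The symbol $\asymp$ means "of the same order in probability".

**Proposition 2 (Separating conditions).** *Let $s\in[-1/2,0]$. At almost every pair of test inputs:*

1. *$f^{(0)}\asymp1$ if and only if $q_\sigma+1/2=0$.*
2. *$K^{(0)}_{a/w}\asymp1$ if and only if $2q_\sigma+\tilde q+1=0$.*
3. *$K^{(0)}_{a/w}\asymp f^{(0)}$ if and only if $s=-1/2$.*
4. *The ratio $(K^{(1)}_{a/w}-K^{(0)}_{a/w})/K^{(0)}_{a/w}$ tends to zero in probability if $s<0$. If $s=0$, then for almost every $\sigma^*$ it is $\asymp1$ on the event that the first two samples are misclassified.*

The position of a scaling relative to these lines is recorded by the limits $\epsilon_\infty,\tau_\infty,\lambda_\infty,\rho_\infty\in[0,\infty]$. Appendix C shows that nothing else about the exponents affects the limit model.

**Proposition 3.** *Let $s\in[-1/2,0]$. If $s=0$ and $q_\sigma>-1$, exclude a Lebesgue-null set of values of $\sigma^*$. For almost every training sequence, the normalized logits $f^{(k)}(x)/\lambda$ converge in finite-dimensional distributions to the solution of recursion (10). This recursion depends on the exponents only through $(\epsilon_\infty,\tau_\infty,\lambda_\infty,\rho_\infty)$, which takes exactly 13 values on the band.*

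## 3 Related work

The three propositions are due to Golikov [1], apart from the qualifications and corrections indicated here. We keep his comparison of $\tau$ with $\lambda$ at the lower edge of the band. For scalar inputs only, we also use a one-neuron form of his induction on weight growth.

The closest later work is that of Yang and Hu [6], who classify scalings of networks of any depth using the Tensor Programs master theorem. Their stability and nontriviality requirements exclude logit updates that diverge or vanish, both of which Proposition 1 allows. Haas et al. [7] use that framework to study diverging logits under cross-entropy in the standard parameterization. Yang, Simon and Bernstein [8] and Chizat and Netrapalli [9] derive the maximal update scaling by elementary norm arguments. Our proof is in their spirit, but concerns a different stability condition. Yarotsky, Golikov and Gusev [10] classify regimes of gradient flow for tensor decompositions by diagram expansions.

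Several ingredients are borrowed. The difference quotient that joins the kernel and mean-field regimes is the rescaling of Chizat, Oyallon and Bach [11]; see also [12]. Treating the loss derivatives as finitely many scalars that couple otherwise independent neurons is familiar from [6]. The bound of a logit by the kernels in the remark ending Appendix B.1 appears for a linear network in [13].

## 4 Conclusions

The upper edge of the stability band comes from a conflict between the two tangent kernels: when $s>0$, they cannot both keep one common order for two steps. Inside the band, every limit model is an initial Gaussian term plus the mean of a one-neuron difference quotient.

The main theorem holds for all values of the constants. We have not determined whether the null sets of $\sigma^*$ in Propositions 2 and 3 are empty. They concern only the edge $s=0$, and only exact cancellations that the derivation in [1] assumes do not occur.

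## Appendix A. Formal conditions for Section 2

**Activation.** Asymptotic linearity means that, for some $c,L>0$ and all $t$,
$$|\phi(t)|\ge c|t|-L,\qquad |\phi'(t)|\le L.\tag{3}$$
For scalar inputs ($n=1$) we also take it to include $\liminf_{|t|\to\infty}|\phi'(t)|>0$.

The definition in [1] reads $\phi(t)=\Theta(t)$, which by itself does not imply these derivative bounds. However, the proof there uses both, for every $n$. The upper bound is invoked in part 5 of its Lemma 1. The lower bound is implicit in parts 3 and 4, where factors of $\phi'$ at diverging arguments are given order one.

**Orders.** Probabilities refer to the initialization, the training samples, and an independent test sample $z=(x,y)\sim\mathcal D$. All events and random variables may depend on $d$. An event $E$ is *non-negligible* if $\limsup_d\mathbb P(E)>0$. We write $X\lesssim Y$ on $E$ if
$$\lim_{C\to\infty}\limsup_{d\to\infty}\mathbb P\big(E\cap\{|X|\ge C|Y|\}\big)=0,$$
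and $X\asymp Y$ if also $Y\lesssim X$. These relations are transitive and pass to smaller events. If $X\lesssim Y$ on a non-negligible event $E$, then $E\cap\{|X|<C|Y|\}$ is non-negligible for some constant $C$.

**Stability.** Let $M_k$ be the event that $yf^{(k)}(x)<0$ for both samples of step $k$. Put $E_k=M_0\cap\dots\cap M_k$. On $M_k$ we have $1/2\le|g^{(k)}_{a/w}|\le1$, so the loss derivatives do not affect orders.

**Condition 2 (formal version of Condition 1).** Every $E_k$ is non-negligible, and there is $b$ such that for all $k\ge b$,
$$K_a^{(k)}(x,x_a^{(k)})\asymp f^{(b)}(x)\asymp K_w^{(k)}(x,x_w^{(k)})\quad\text{on }M_k.\tag{4}$$

In [1], relation (4) is required for almost every test input and training sequence. Integration, with Fatou's lemma and dominated convergence, gives our version. It is also required there for all $\sigma^*,\eta_a,\eta_w$, whereas we need only one choice. We define mistakes at finite width because a limit need not exist outside the band. When the signs of the logits converge, this changes $M_k$ by an event of probability $o(1)$.

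The clause on $E_k$ is the non-termination assumption $k_{term,\infty}=\infty$ of [1]. It is defined there one step at a time, but the proof of its Lemma 2 applies it to consecutive mistakes. We state it in the form used.

## Appendix B. Proofs of propositions

### B.1 Proof of Proposition 1

**Lemma 1.** *Let $\epsilon\ge0$ be bounded. Run (1) for $k$ steps from a neuron $\theta$, with any numbers $|g^{(j)}_{a/w}|\le\gamma\le1$. Then*
$$|\theta^{(k)}-\theta|\le C\epsilon\gamma(1+|\theta|),\qquad |\psi(\theta^{(k)},x)-\psi(\theta,x)|\le C\epsilon\gamma(1+|\theta|)^2.$$
*The constant may depend on $k$, the inputs and the bound on $\epsilon$, but not on $d$, $\theta$ or $\gamma$.*

*Proof.* By (3), $|\nabla_\theta\psi|\le C(1+|\theta|)$. So step $j$ moves the neuron by at most $C\epsilon\gamma(1+|\theta^{(j)}|)$, and induction gives the first bound. The mean value theorem gives the second. ∎

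The *history* at step $k$ consists of the initialization and the samples of earlier steps. The inputs $x,x_a^{(k)},x_w^{(k)}$ are independent of it, and we call them *fresh*. A slab of width $\delta$ meets a fixed ball in volume $O(\delta)$. Since a fresh input $\xi$ has a density, it follows that
$$e\cdot \xi-t\gtrsim1\tag{5}$$
for any unit vector $e$ and number $t$ determined by the history.

**Lemma 2.** *Let $s>0$ and $k\ge1$. On $E_{k-1}$ we have $\|w^{(k)}\|\gtrsim\epsilon$, and $\|u^{(k)}(\xi)\|\asymp\|w^{(k)}\|$ for each fresh input $\xi$.*

*Proof.* Let $e$ be a top unit eigenvector of $\frac1d\sum_r w_r^{(k)}w_r^{(k)\top}$. The trace of this matrix is $\|w^{(k)}\|^2$, so
$$\|w^{(k)}\cdot p\|\ge n^{-1/2}\,\|w^{(k)}\|\,|e\cdot p|\qquad\text{for all }p\in\mathbb R^n.\tag{6}$$
Since $\epsilon\to\infty$, the second claim follows from the first by (3), (5) and (6) with $p=\xi$.

Let $n\ge2$. The law of large numbers gives $\|w^{(0)}\|\asymp1$ and $\|v^{(0)}(x_w^{(0)})\|\asymp1$. Hence $\|w^{(1)}\|\asymp\epsilon$ on $M_0$. For the induction step, let $p$ be the projection of $e$ onto the hyperplane orthogonal to $x_w^{(k)}$. For a unit vector $e'\perp e$ determined by the history, (5) gives
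$$e\cdot p=|p|^2\ge (e'\cdot x_w^{(k)})^2/|x_w^{(k)}|^2\gtrsim1.$$
The update of each $w_r$ is parallel to $x_w^{(k)}$. Therefore, by (6),
$$\|w^{(k+1)}\|\ge\|w^{(k+1)}\cdot p\|=\|w^{(k)}\cdot p\|\gtrsim\|w^{(k)}\|.$$

Let $n=1$. If $a_1^{(j)}\asymp w_1^{(j)}\asymp\epsilon^j$, then $\phi(w_1^{(j)}x_a^{(j)})\asymp\epsilon^j$ and $\phi'(w_1^{(j)}x_w^{(j)})\asymp1$. For $j\ge1$ this is asymptotic linearity, and for $j=0$ it holds because $\phi$ and $\phi'$ have isolated zeros. On $M_j$, both increments in (1) then have order $\epsilon^{j+1}$. By induction, $w_1^{(k)}\asymp\epsilon^k$ on $E_{k-1}$. Finally, exchangeability gives $\mathbb E\big[|w_1^{(k)}|^2/\|w^{(k)}\|^2\big]\le1$, so $\|w^{(k)}\|\gtrsim\epsilon^k$ by Markov's inequality. ∎

**Lemma 3.** *Let $S$ be a set of samples determined by the history at step $k$. Suppose that $\{z\in S\}$ is non-negligible and that $\|u^{(k)}(x)\|\gtrsim\|w^{(k)}\|$ on it. Then, on a non-negligible event,*
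$$z,\,z_a^{(k)},\,z_w^{(k)}\in S\qquad\text{and}\qquad K_a^{(k)}(x,x_a^{(k)})\ge\tfrac12\lambda\|u^{(k)}(x)\|^2.$$

*Proof.* We omit the index $k$. Fix $\delta>0$ so small that $\{z\in S,\ \|u(x)\|\ge2L\delta\|w\|\}$ is non-negligible. Finitely many sets of diameter $\delta$ cover all but an arbitrarily small part of the input distribution. So for one such set $I$, the event
$$\{z\in S,\quad \|u(x)\|\ge2L\delta\|w\|,\quad x\in I\}$$
is non-negligible. Call its probability $p_d$.

Given the history, $z,z_a,z_w$ are i.i.d. By Jensen's inequality, all three meet these requirements with probability at least $p_d^3$. When they do,
$$\|u(x_a)-u(x)\|\le L\delta\|w\|\le\tfrac12\|u(x)\|,$$
and hence $\langle u(x),u(x_a)\rangle\ge\frac12\|u(x)\|^2$. ∎

*Proof of Proposition 1.* **Suppose $s<-1/2$.** Put $m_d=\frac1d\sum_r(1+|\theta_r^{(0)}|)^2\lesssim1$. Summing Lemma 1 over the neurons gives
$$|f^{(b)}(x)-f^{(0)}(x)|+|K_a^{(b)}(x,x_a^{(b)})|\le C\lambda m_d.$$
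The central limit theorem gives $f^{(0)}(x)\asymp\tau$, and $\lambda/\tau\to0$. So $K_a^{(b)}/f^{(b)}\to0$ in probability, contradicting (4).

**Suppose $s>0$**, and let $k=\max(b,1)$. We apply Lemma 3 twice. Lemma 2 supplies its hypothesis on $u$ both times.

First let $S$ be the set of samples misclassified by $f^{(k+1)}$ if $E_k$ occurs, and the empty set otherwise. Then $\mathbb P(z\in S)\ge\mathbb P(E_{k+1})$. By Lemma 3 at step $k+1$, Lemma 2 and (4), on a non-negligible part of $E_{k+1}$ we have
$$\lambda\|w^{(k+1)}\|^2\lesssim K_a^{(k+1)}(x,x_a^{(k+1)})\asymp K_a^{(k)}(x,x_a^{(k)})\lesssim\lambda\|w^{(k)}\|^2.$$
On $M_k$, (1) gives $\|w^{(k+1)}-w^{(k)}\|\ge\frac12\epsilon\eta_w\|v^{(k)}(x_w^{(k)})\|$. So there is a constant $C$ such that, on a non-negligible part of $E_k$, the input $\xi=x_w^{(k)}$ satisfies
$$\epsilon\,\|v^{(k)}(\xi)\|\le C\,\|w^{(k)}\|.\tag{7}$$

Now, if $E_{k-1}$ occurs, let $S$ be the set of samples that $f^{(k)}$ misclassifies and whose inputs satisfy (7). Otherwise let $S$ be empty. We have just shown that $\mathbb P(z\in S)=\mathbb P(z_w^{(k)}\in S)$ does not tend to zero. Apply Lemma 3 at step $k$. On the resulting non-negligible event, $E_k$ occurs and both $x$ and $x_w^{(k)}$ satisfy (7). Relation (4) and the Cauchy–Schwarz inequality give
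$$\lambda\|w^{(k)}\|^2\lesssim K_a^{(k)}(x,x_a^{(k)})\asymp|K_w^{(k)}(x,x_w^{(k)})|\le\frac{C^2}{\epsilon^2}\,\lambda\|w^{(k)}\|^2.$$
This is impossible, since $\epsilon\to\infty$. ∎

The same proof applies when $z_a^{(k)}=z_w^{(k)}$, with $p_d^2$ in place of $p_d^3$ in Lemma 3.

**Remark (one step suffices for the leaky softplus).** Suppose $|\phi'|\ge c>0$ everywhere, as in the example of [1]. Then Lemma 2 can be skipped, and only $M_b$ needs to be non-negligible.

Work at step $b$, with $e$ as in (6). We have $|\phi(t)|\ge c|t-t_0|$, where $t_0$ is the zero of $\phi$. Projecting the array $w\cdot x-t_0$ onto the array $w\cdot e$ gives $\|u(x)\|\ge c\|w\cdot e\|\,|e\cdot x-t|$ for some $t$ determined by the history. By (5) and (6), Lemma 3 applies to the set of misclassified samples. Also $|K_w(x,x_w)|\ge c^2\lambda\|a\|^2|x\cdot x_w|$. Hence, on a non-negligible part of $M_b$,
$$\epsilon\,|f^{(b)}(x)|\le\lambda\|a\|\,\|u(x)\|\lesssim\sqrt{|K_a(x,x_a)\,K_w(x,x_w)|}\asymp|f^{(b)}(x)|,$$
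which forces $s\le0$.

### B.2 Proof of Proposition 2

From now on $s\in[-1/2,0]$, and we condition on the data. Let $X$ list the training inputs before step $k$ and two test inputs $x,x'$.

**One neuron.** Run (1) from a neuron $\theta$, treating $\epsilon$ and the loss derivatives $g\in[-1,1]^{2k}$ as free parameters. Define
$$\Psi^{(k)}=\frac{\psi(\theta^{(k)},x)-\psi(\theta,x)}{\epsilon},$$
$$\kappa_a^{(k)}=\phi(w^{(k)}\cdot x)\,\phi(w^{(k)}\cdot x'),\qquad \kappa_w^{(k)}=(a^{(k)})^2\phi'(w^{(k)}\cdot x)\,\phi'(w^{(k)}\cdot x')\;x\cdot x'.$$
These functions are real analytic in $(\theta,\epsilon,g,X)$. This includes $\Psi^{(k)}$ at $\epsilon=0$, where its numerator vanishes. By Lemma 1 they are $O((1+|\theta|)^2)$, uniformly in $g$ and in bounded $\epsilon\ge0$.

Denote their means over a standard Gaussian $\theta$ by $H^{(k)}(\epsilon,g)$ and $\bar K^{(k)}_{a/w}(\epsilon,g)$, suppressing the inputs. These means are continuous in $(\epsilon,g)$. The chain rule gives
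$$H^{(k)}(0,g)=-\sum_{j<k}\Big(\eta_ag_a^{(j)}\bar K_a^{(0)}(x,x_a^{(j)})+\eta_wg_w^{(j)}\bar K_w^{(0)}(x,x_w^{(j)})\Big).\tag{8}$$

**Averaging.** We use the uniform law of large numbers [14, Theorem 2]: if $h(\theta,p)$ is measurable in $\theta$, continuous in $p$ on a compact Euclidean set, and dominated by an integrable function of $\theta$, then its i.i.d. averages converge almost surely to $\mathbb Eh(\theta,p)$, uniformly in $p$.

Uniformity allows us to substitute the actual loss derivatives $g_d$ of the network, although they depend on all the neurons. With $G_d(x)=d^{-1/2}\sum_r\psi(\theta_r^{(0)},x)$, we obtain
$$f^{(k)}(x)/\lambda=\rho\, G_d(x)+H^{(k)}(\epsilon,g_d)+o(1),\qquad K_{a/w}^{(k)}/\lambda=\bar K_{a/w}^{(k)}(\epsilon,g_d)+o(1).\tag{9}$$

At finitely many inputs, $G_d$ converges in law to the centered Gaussian process $G$ with covariance $\bar K_a^{(0)}$. For $x\neq0$, we have $G(x)\ne0$ almost surely. By Skorokhod's representation theorem, we may couple the widths so that $G_d$, $m_d$ and the error terms in (9) converge almost surely.

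Extend $\chi(y,\cdot)$ continuously to $[-\infty,\infty]$. The first two loss derivatives then converge to
$$g_{a/w}^{(0)}=\chi\big(y^{(0)}_{a/w},\,\tau_\infty G(x^{(0)}_{a/w})\big).$$
Call a random vector $g$ *admissible* if it starts with this pair and its other entries lie in $\{0,\pm\frac12,\pm1\}$.

**Lemma 4.** *For almost every $\sigma^*$, almost every $X$ and every admissible $g$, the following hold almost surely:*

1. *$\bar K^{(0)}_{a/w}\ne0$.*
2. *$H^{(k)}(0,g)\ne0$ if $g\ne0$.*
3. *$H^{(k)}(\sigma^*,g)\ne0$ if $g\ne0$.*
4. *$\bar K^{(1)}_{a/w}(\sigma^*,g)\ne\bar K^{(0)}_{a/w}$ if $g_a^{(0)}g_w^{(0)}\ne0$.*

*Statements 1 and 2 hold for every $\sigma^*$.*

*Proof.* First fix a deterministic $g$. Let $h(\theta,\epsilon,X)$ be one of $\kappa^{(0)}_{a/w}$, $\Psi^{(k)}|_{\epsilon=0}$, $\Psi^{(k)}$ and $\kappa^{(1)}_{a/w}-\kappa^{(0)}_{a/w}$, and let $\bar h$ be its mean. We claim that $\bar h\not\equiv0$ implies $\bar h\ne0$ for almost every $(\epsilon,X)$.

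Substitution in (1) shows that $h(t\theta,\epsilon,X)=h(\theta,\epsilon/t,tX)$ for $t>0$. Let $A(R,\epsilon,X)$ be the average of $h$ over the sphere $|\theta|=R$. In polar coordinates,
$$\bar h(\epsilon/t,tX)=c_n\,t^{-n-1}\int_0^\infty A(R,\epsilon,X)\,R^n e^{-R^2/2t^2}\,dR.$$
If $\bar h\not\equiv0$, then some $A(R_0,\cdot,\cdot)$ is not identically zero. It is analytic, so it is non-zero at almost every $(\epsilon,X)$. At such a point the integral is the Laplace transform, in the variable $R^2$, of a non-zero function. Its zeros in $t$ are therefore isolated. By Fubini's theorem, some $t$ has $\bar h(\epsilon/t,tX)\ne0$ for almost every $(\epsilon,X)$. This proves the claim.

Next we check that $\bar h\not\equiv0$ in each case.

- Both initial kernels are positive at $x=x'\ne0$.
- Each term of (8) has its own training input. If the sum vanished identically with $g\ne0$, one kernel would not depend on its second argument, and by symmetry would be constant. But $\bar K_w^{(0)}(x,0)=0<\bar K_w^{(0)}(x,x)$ for $x\neq0$, and a constant $\bar K_a^{(0)}$ would give $\mathbb E(\phi(w\cdot x)-\phi(0))^2=0$. This covers statements 2 and 3.
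- For statement 4, take $x=x'=x_w^{(0)}\ne0$. Then $\bar K_a^{(1)}\to\infty$ as $\epsilon\to\infty$, by (3) and Fatou's lemma. If instead $x=x'=x_a^{(0)}\ne0$ and $x_w^{(0)}=0$, then
$$\bar K_w^{(1)}-\bar K_w^{(0)}=(\epsilon\eta_ag_a^{(0)}|x|)^2\,\mathbb E\big[\phi(w\cdot x)^2\phi'(w\cdot x)^2\big]>0.$$

Finally, let $g$ be admissible. Its entries range over a fixed finite set, except for the first pair when $\tau_\infty=\sigma^*$. That pair has a density, so that Fubini's theorem applies, unless $\phi(w\cdot x_a^{(0)})$ and $\phi(w\cdot x_w^{(0)})$ are proportional as functions of $w$.

Proportionality is impossible for linearly independent inputs. For non-zero scalar inputs of different absolute values, comparing Taylor coefficients shows that $\phi$ must be a monomial, hence linear by (3). In that case $\bar h$ is a polynomial in $g$. For each choice of the later entries, it is then an analytic function of the single Gaussian variable $G(1)$. It is non-zero at $G(1)=0$, where $g^{(0)}_{a/w}=\pm\frac12$, and so it is non-zero almost surely. ∎

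*Proof of Proposition 2.* We have $f^{(0)}=\tau G_d\asymp\tau$. By (9) and Lemma 4, $K^{(0)}_{a/w}\asymp\lambda$. This gives statements 1–3.

By (9), the kernel increment divided by $\lambda$ tends to $\bar K^{(1)}_{a/w}(\epsilon_\infty,g^{(0)})-\bar K^{(0)}_{a/w}$. If $s<0$, then $\epsilon_\infty=0$ and this limit is zero. If $s=0$, then $\epsilon_\infty=\sigma^*$. Whenever $M_0$ occurs for infinitely many $d$, both $|g^{(0)}_{a/w}|\ge1/2$, and the limit is non-zero by Lemma 4. ∎

**Remark.** Statement 4 concerns the actual kernel increment, as in the main text of [1]. The appendix of [1] replaces it by its linear part in the learning rates, and that version fails. Apart from the common loss derivative, the summands of the linear part are odd in $a_r^{(0)}$. Its size is therefore $O(\lambda\epsilon/\sqrt d)=o(\lambda)$ throughout the band.

## Appendix C. One recursion for the 13 limit models

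Write $g^{(<k)}$ for the limit loss derivatives before step $k$. Define, with $\infty\cdot0=0$,
$$
\begin{aligned}
F^{(k)}(x)&=\rho_\infty G(x)+H^{(k)}(\epsilon_\infty,g^{(<k)}),\\
g^{(k)}_{a/w}&=
\begin{cases}
\chi\big(y^{(k)}_{a/w},\ \tau_\infty G(x^{(k)}_{a/w})\big)&\text{if }k=0\text{ or }g^{(<k)}=0,\\
\chi\big(y^{(k)}_{a/w},\ \lambda_\infty F^{(k)}(x^{(k)}_{a/w})\big)&\text{otherwise.}
\end{cases}
\end{aligned}\tag{10}
$$

For $\epsilon_\infty=0$, formula (8) makes this a descent with constant kernels. For $\epsilon_\infty=\sigma^*$, we have $H^{(k)}=\frac1{\sigma^*}\int\psi(\cdot,x)\,d\mu^{(k)}$, where $\mu^{(k)}$ is the image of the Gaussian measure under $k$ steps of (1). This is the mean-field evolution.

*Proof of Proposition 3.* Use the coupling of Appendix B.2. We show by induction that the loss derivatives converge to those of (10). Step $0$ was treated above. Suppose they converge before step $k\ge1$. Then (9) gives $f^{(k)}/\lambda\to F^{(k)}$, and it remains to pass to the limit in $\chi$ at the two new samples.

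Suppose $g^{(<k)}\ne0$. Continuity of $\chi$ suffices unless $\lambda_\infty=\infty$ and $F^{(k)}$ vanishes at a new input. When $\lambda_\infty=\infty$, the vector $g^{(<k)}$ is admissible. If $\rho_\infty=0$, Lemma 4 shows that $F^{(k)}\neq0$ there almost surely. If $\rho_\infty>0$, then $\tau_\infty=\infty$, so $g^{(<k)}$ takes finitely many values. The same conclusion follows because $G(x)$ has no atoms.

Suppose $g^{(<k)}=0$, which forces $\tau_\infty=\infty$. We show, within the same induction, that $f^{(k)}/\tau\to G$. This holds at all earlier steps, and every earlier sample has $yG(x)>0$. So for large $d$ all earlier loss derivatives are at most $e^{-c'\tau}$ in absolute value, for some random $c'>0$. Lemma 1 gives
$$|f^{(k)}-f^{(0)}|\le C\lambda m_d\,e^{-c'\tau}\to0.$$
Hence $f^{(k)}/\tau\to G$, which yields the first case of (10).

It remains to count. For fixed $s$, the exponent $q_\sigma$ is free, and the possibilities are:

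| Range of $s$ | $(\epsilon_\infty,\rho_\infty)$ | Possible $(\tau_\infty,\lambda_\infty)$ |
|---|---|---|
| $s=-1/2$ | $(0,1/\sigma^*)$ | $(0,0),\ (\sigma^*,\sigma^{*2}),\ (\infty,\infty)$ |
| $-1/2<s<0$ | $(0,0)$ | $(0,0),\ (0,\sigma^{*2}),\ (0,\infty),\ (\sigma^*,\infty),\ (\infty,\infty)$ |
| $s=0$ | $(\sigma^*,0)$ | the same five pairs |

This gives $3+5+5=13$ systems of limit equations. ∎

**Remark.** Up to normalization, these are the systems of [1], except for the clause $g^{(<k)}=0$ in (10). That clause matters when $q_\sigma>-1/2$ and $s>-1/2$. If the first two samples are classified correctly, the equations of [1] then keep the normalized logit at zero forever. The network itself continues to predict with the sign of $G$, and it starts to move at its first mistake.
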